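# Sharp Compression Thresholds for Decentralized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decentralized ADMM solves convex composite problems without strong convexity, but its compressed version CE-DADMM has been analyzed only for strongly convex local objectives. This paper asks how much compression the method tolerates on general convex problems. The answer is a threshold that does not move as the step size decreases. With error feedback in dimension $d$, it is $K=d/3$ for Top-$K$, $K=d/2$ for Rand-$K$, and $\delta=3/4$ for general $\delta$-compressors. For three point compressors with constants $(A,B)$, it is $B=A$. On one side of the threshold, the iterates converge and the averaged objective error is $O(1/T)$. Strictly on the other side, every choice of parameters diverges exponentially on some quadratic problem over a cycle. The four thresholds have one cause: ADMM extrapolates its multiplier by one round, so messages must lag by less than one round. Longer extrapolation restores convergence for every three point compressor. The Top-$K$ threshold rests on a new inequality with an optimal constant, which also enlarges the known step size of EF21 with Top-$K$ by a factor tending to $\pi$.

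**Keywords:** decentralized composite optimization; ADMM; three point compressor; Top-$K$; error feedback

## 1. Introduction

In decentralized learning and control, agents minimize a sum of private losses and a regularizer by exchanging messages with their neighbors. Linearized ADMM [1] needs one vector exchange per iteration. Its composite extension DRUID [2] converges under convexity alone.

To shorten the messages, an agent can maintain a public copy of its iterate and send a compressed correction to that copy. This is the EF21 mechanism [3], a special case of the three point compressors (3PC) of [4]. Chang, Zhang, Yang and Cao [5] combined 3PC with DRUID to obtain CE-DADMM. Their theorem assumes that every local loss is strongly convex, as do the analyses of CC-DQM [6] and Prox-LEAD [7]. Without this assumption, stationarity bounds are known for other compressed methods, including proximal gradient tracking [8] and a two-timescale primal–dual method for smooth problems [9].

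Such analyses describe a compressor by its error in one round, and by this measure Top-$K$ and Rand-$K$ are equally good in the worst case. Tight rates for error feedback are known over the whole class of contractive compressors [10]. Top-$K$ is optimal among sparsifiers within a single round [11], and better contraction constants are available for bell-shaped inputs [12] or sparse features [13]. Those improvements restrict the inputs.

It is therefore natural to ask whether CE-DADMM needs strong convexity, and whether the answer depends on more than the contraction constant. *The contributions are as follows.*

- We introduce the *lag* of a compression scheme. CE-DADMM with small constant steps converges on all convex composite problems when the lag is below one, and matching divergent examples give the four thresholds of Table 1. One additional scalar parameter makes every 3PC usable. We know of no earlier proof that the iterates converge in the merely convex, composite, decentralized setting with biased compression.
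- We find the exact worst-case ratio between the energy sent by Top-$K$ with error feedback and the energy of its input increments. It equals $d/K$ when $K$ divides $d$, whereas the contraction constant gives about $4d/K$. No assumption is made on the input. Consequently, for $d/3<K\le d/2$, CE-DADMM can be tuned to converge with Top-$K$ but not with Rand-$K$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. The all-ones vector is $\mathbf 1$, and $\operatorname{prox}_{g/\mu}(v)=\arg\min_\theta\{g(\theta)+\frac\mu2\|\theta-v\|^2\}$.

## 2. Problem Setting

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ agents, with neighbor sets $\mathcal N_i$ and maximum degree at most $\Delta$. Let $a(\mathcal G)$ be the smallest positive eigenvalue of its Laplacian $\hat L$. The problem is

$$\min_{\theta\in\mathbb R^d}\ \Psi(\theta):=\sum_{i=1}^nf_i(\theta)+g(\theta).\tag{1}$$

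Following [2,5], one agent $l$ handles $g$. For $x=[x_1;\dots;x_n]$, put $F(x)=\sum_if_i(x_i)$ and $Cx=[Ex;x_l]$, where $Ex$ lists the differences $x_i-x_j$ over the edges. The matrix $C$ is injective, and $\|C\|^2\le2\Delta+1$. Problem (1) is equivalent to minimizing $F(x)+g(\theta)$ subject to $Cx=z:=[0;\theta]$.

Write the multiplier as $p=[\alpha;\lambda]$. A pair $(x_\star,p_\star)$ is *optimal* if

$$\nabla F(x_\star)+C^\top p_\star=0,\qquad Cx_\star=z_\star=[0;\theta_\star],\qquad\lambda_\star\in\partial g(\theta_\star).\tag{2}$$

For convex data, (2) implies that $\theta_\star$ solves (1). Conversely, every solution gives an optimal pair with $\lambda_\star=-\sum_i\nabla f_i(\theta_\star)$, because the range of $E^\top$ consists of the vectors whose blocks sum to zero.

## 3. Algorithm Formulation

### 3.1. Background: Compression Schemes

A *scheme* turns inputs $x_t\in\mathbb R^d$ into public copies $y_t$, starting from $x_0=y_0=0$. The input $x_t$ may depend on the randomness of earlier rounds. Throughout, we write

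$$v_t=x_t-x_{t-1},\qquad r_t=x_t-y_t,\qquad s_t=y_t-y_{t-1}.$$

**Definition 1** (3PC [4]). *Let $0<A\le1$ and $B\ge0$. An $(A,B)$-3PC computes $y_t$ from $(y_{t-1},x_{t-1},x_t)$ so that, conditionally on the past,*
$$\mathbb E\|r_t\|^2\le(1-A)\|r_{t-1}\|^2+B\|v_t\|^2.$$

A *$\delta$-compressor*, $0<\delta<1$, is a possibly random map with $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2$. It is used through EF21:
$$y_t=y_{t-1}+\mathcal C(x_t-y_{t-1}).$$
For $1\le K<d$, Top-$K$ keeps the $K$ entries of largest modulus, with ties broken by index. Rand-$K$ keeps a uniformly random set of $K$ entries, without rescaling. Both have $\delta=K/d$.

### 3.2. CE-DADMM with a Look-Ahead Parameter

Fix $\mu,\epsilon>0$ and $\omega\ge1$. Let $H$ be block diagonal with blocks $H_iI_d$, where $H_i=2\mu|\mathcal N_i|+\mu\mathbb 1_{i=l}+\epsilon$. Starting with all variables zero, iterate

$$
\begin{aligned}
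x_{t+1}&=x_t-H^{-1}\big(\nabla F(x_t)+C^\top p_t+\omega\mu\,C^\top(Cy_t-z_t)\big),\\
y_{i,t+1}&=\text{the public copy of }x_{i,t+1},\qquad i=1,\dots,n,\\
\theta_{t+1}&=\operatorname{prox}_{g/\mu}(y_{l,t+1}+\lambda_t/\mu),\\
p_{t+1}&=p_t+\mu(Cy_{t+1}-z_{t+1}).
\end{aligned}\tag{3}
$$

For $\omega=1$, this is exactly CE-DADMM with gradient updates and $\mu_z=2\mu_\theta=2\mu$; see (13) and (17) in [5]. Changing $\omega$ costs no communication.

### 3.3. Discussion

The primal step in (3) uses $p_t+\omega(p_t-p_{t-1})$, which is the multiplier extrapolated by $\omega$ rounds. Compression works in the opposite direction, because the public copy trails the iterate. The next definition measures by how much.

**Definition 2** (Gain and lag). *A scheme has gain $\beta\ge0$ and lag $\tau\ge0$, with slack $\kappa\ge0$, if for all square-integrable inputs and all $T$,*

$$\mathbb E\sum_{t=1}^T\|r_t\|^2\le\beta^2\,\mathbb E\sum_{t=1}^T\|v_t\|^2,\tag{4}$$

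$$\mathbb E\sum_{t=1}^T\langle r_t,v_{t+1}\rangle\le\tau\,\mathbb E\sum_{t=1}^{T+1}\|v_t\|^2+\kappa\,\mathbb E\sum_{t=1}^T\|r_t\|\,\|v_{t+1}-v_t\|.\tag{5}$$

For example, a pure delay of $j$ rounds has lag $j$. Our convergence condition will be $\omega-\tau>0$. Its closest uncompressed counterpart is the convergence of the Chambolle–Pock method for every positive extrapolation parameter when the steps are small [14,15].

## 4. Convergence Analysis

**Assumption 1.** *Each $f_i$ is convex with an $M$-Lipschitz gradient, $g$ is proper, closed and convex, and (1) has a minimizer.*

We first bound the lags of the schemes in Section 3.1.

**Lemma 1.**

*(a) An $(A,B)$-3PC has $\beta=\tau=\sqrt{B/A}$ and $\kappa=0$.*

*(b) EF21 with a $\delta$-compressor has $\beta=\tau=\sigma/(1-\sigma)$ and $\kappa=0$, where $\sigma=\sqrt{1-\delta}$.*

*(c) EF21 with Rand-$K$ has the gain in (b), with $\tau=(d-K)/K$ and $\kappa=d/K$.*

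**Proof.** For (a), summing Definition 1 gives (4), and the Cauchy–Schwarz inequality then gives (5). Part (b) follows from (a) and
$$\sigma^2\|r+v\|^2\le\sigma\|r\|^2+\frac{\sigma^2}{1-\sigma}\|v\|^2.$$

For (c), put $c=1-K/d$. The conditional mean of $r_t$ is $c(r_{t-1}+v_t)$. Hence $a_t=\mathbb E\langle r_t,v_{t+1}\rangle$ satisfies $a_0=0$ and
$$a_t\le c\,a_{t-1}+c\,\mathbb E\|v_t\|^2+\mathbb E\big[\|r_t\|\|v_{t+1}-v_t\|\big].$$
Unroll this recursion and sum, using $\sum_{j\ge0}c^j=d/K$. □

Top-$K$ does better, because it cannot leave a large error in the same coordinate round after round while smaller ones are sent.

**Theorem 1** (Top-$K$ inequality). *Write $d=NK+R$ with integers $N\ge1$ and $0\le R<K$. Let $\Gamma\in[N,N+1)$ solve $(\Gamma-N)(\Gamma-1)=NR/K$. For EF21 with Top-$K$ and every input,*

$$\sum_{t=1}^T\|s_t\|^2+\|r_T\|^2\le\Gamma\sum_{t=1}^T\|v_t\|^2,\tag{6}$$

*and $\Gamma$ is the smallest constant with this property. The scheme has*

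$$\tau=\frac{\Gamma-1}2,\qquad\kappa=0,\qquad\beta=\beta_K:=\Big(2\sin\frac{\pi}{4\lceil d/K\rceil-2}\Big)^{-1}.$$

*In particular, this lag is below one exactly when $K>d/3$.*

**Proof.** See Appendix A. □

**Remark 1.** Theorem 1 also applies outside ADMM. Let $f=\frac1n\sum_if_i$ be $L$-smooth and bounded below, possibly nonconvex. Let $f_i$ be $L_i$-smooth and $\bar L=\frac1n\sum_iL_i$. Run the server method EF21 [3] with Top-$K$, exact initial gradients and step size $\gamma$. If $e_t$ is the error in the averaged gradient estimate, smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|^2-\big(\tfrac1{2\gamma}-\tfrac L2\big)\|v_{t+1}\|^2+\tfrac\gamma2\|e_t\|^2.$$
Apply (4) to the inputs $\nabla f_i(x_t)-\nabla f_i(x_0)$. Minkowski's inequality gives $\sum\|e_t\|^2\le\beta_K^2\bar L^2\sum\|v_t\|^2$. Therefore
$$\sum_t\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-\inf f)}\gamma\qquad\text{for }\gamma\le\frac1{L+\beta_K\bar L}.$$
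The step size in [16] has $\sigma/(1-\sigma)\sim2d/K$ in place of $\beta_K\sim2d/(\pi K)$, as $d/K\to\infty$.

We now state the convergence result.

**Theorem 2.** *Suppose that Assumption 1 holds and that every agent uses a scheme with constants $(\beta,\tau,\kappa)$, where $\tau<\omega$. Put*

$$\rho=\frac{\omega-\tau}2,\quad\eta=\min\Big\{\rho,\frac12\Big\},\quad\Theta=\omega+1+(2+3\kappa)\beta,\quad\Xi=M+\frac{\omega^2\mu(2\Delta+1)}\eta.$$

*For any $\mu>0$ and $\epsilon\ge\Theta^2\Xi/\rho$, the pair $(x_t,p_t)$ converges almost surely and in mean to an optimal pair. Moreover,*

$$\sum_{t\ge1}\mathbb E\big[\Psi(\theta_t)-\min\Psi+\|x_t-\mathbf 1\otimes\theta_t\|^2\big]<\infty.\tag{7}$$

*In particular, $\mathbb E\,\Psi\big(\frac1T\sum_{t=1}^T\theta_t\big)-\min\Psi=O(1/T)$.*

**Proof.** See Appendix B. □

The condition on $\epsilon$ involves the network only through $\Delta$. By Lemma 1, any 3PC is covered once $\omega\ge1$ is chosen larger than $\sqrt{B/A}$.

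## 5. Sharpness of the Thresholds

In the next theorem, *divergence* means $\limsup_t(\mathbb E\|x_t\|)^{1/t}>1$ from the zero initialization. The divergent instances have $g=0$ and strongly convex, $M$-smooth quadratic $f_i$. Their strong convexity constants are small and depend on the parameters.

**Theorem 3.** *Fix $M>0$ and $\omega\ge1$.*

*(a) Consider Rand-$K$ with $\sigma=1-K/d$, or the $\delta$-compressor $\mathcal C(u)=(1-\sigma)u$ with $\sigma=\sqrt{1-\delta}$. If $\sigma/(1-\sigma)>\omega$, then a divergent instance exists for every network and all $\mu,\epsilon>0$. If $\sigma/(1-\sigma)=\omega$, then for every network and all $\mu,\epsilon>0$ there are linear $f_i$, summing to zero, for which $\mathbb Ex_t$ does not converge.*

*(b) Consider Top-$K$ with $(d-K)/(2K)>\omega$, or the $(A,B)$-3PC defined by $r_t=(1-A)r_{t-1}+\sqrt{AB}\,v_t$ with $\sqrt{B/A}>\omega$. There is $c_0>0$, depending only on the scheme and $\omega$, such that a divergent instance exists whenever*
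$$\mu\,a(\mathcal G)\le c_0\min\{\epsilon,M/\Delta\}.$$

**Proof.** See Appendix C. □

Call a scheme *admissible* if, for every $M$ and $\Delta$, some pair $(\mu,\epsilon)$ makes (3) converge in mean on all networks of degree at most $\Delta$ and all problems satisfying Assumption 1. Cycles have $\Delta=2$ and $a(\mathcal G)\to0$, so any fixed $(\mu,\epsilon)$ meets the condition in (b) on a long cycle. Theorems 1–3 and Lemma 1 therefore give Table 1.

**Table 1.** Compression thresholds of CE-DADMM ($\omega=1$).

| Scheme | Lag | Admissible | Not admissible |
|---|---|---|---|
| Top-$K$ | $(\Gamma-1)/2$ | $K>d/3$ | $K<d/3$ |
| Rand-$K$ | $(d-K)/K$ | $K>d/2$ | $K\le d/2$ |
| Worst $\delta$-compressor | $\sqrt{1-\delta}/(1-\sqrt{1-\delta})$ | $\delta>3/4$ | $\delta\le3/4$ |
| Worst $(A,B)$-3PC | $\sqrt{B/A}$ | $B<A$ | $B>A$ |

More generally, when $2\omega$ is an integer, the Top-$K$ threshold is $K=d/(2\omega+1)$.

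A more accurate local solver does not remove the obstruction in (a). Its proof also applies to linear $f_i$. For these, the gradient update, the Newton update, and the BFGS update initialized at $H$ all coincide.

The experiments in [5] use $K/d=30/123$ and $6/22$, both below one third, and all of them include a ridge term. Their success is consistent with Table 1, but it cannot extend to all convex problems and networks.

## 6. Conclusions

On convex composite problems, compressed ADMM converges when its messages lag by fewer rounds than it extrapolates. This gives sharp thresholds for four standard kinds of compression, a worst-case separation between Top-$K$ and Rand-$K$, and a one-parameter modification that covers every 3PC.

The equality cases $K=d/3$ and, in general, $B=A$ are not settled here. Theorem 3(b) also leaves open whether a penalty that is large relative to $1/a(\mathcal G)$ can stabilize a fixed network. For Rand-$K$, divergence is proved in mean rather than almost surely. Theorem 2 concerns gradient updates only.

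## Appendix A. Proof of Theorem 1

The recursion of Top-$K$ resembles greedy emptying in the cup game [17], where the usual objective is to bound the largest entry. We need quadratic bounds, and obtain them by assigning weights to the coordinates.

For a list $W$ of $d$ weights in $[0,\infty]$, define
$$\Phi_W(u)=\min_{\varpi}\sum_jW_{\varpi(j)}u_j^2,$$
where $\varpi$ ranges over permutations and $\infty\cdot0=0$. By the rearrangement inequality, the minimum is attained by pairing larger entries with smaller weights.

For $c>0$, let $W^c$ replace each weight $w$ by $(1/w+1/c)^{-1}$. Apply $(1/w+1/c)^{-1}(a+b)^2\le wa^2+cb^2$ to each coordinate, using an optimal permutation for $r$. This gives

$$\Phi_{W^c}(r+v)\le\Phi_W(r)+c\|v\|^2.\tag{A1}$$

Put $u_t=r_{t-1}+v_t$. Then $s_t$ holds the $K$ largest entries of $u_t$, and $r_t$ holds the remaining entries and $K$ zeros.

**Proof of (6).** Since $K<d$, we have $\Gamma>1$. Let $\gamma=\Gamma/(\Gamma-1)$, and consider three lists in nondecreasing order:

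- $W$ has $R$ copies of $\gamma$, then $K$ copies each of $\frac\Gamma{N-1},\dots,\frac\Gamma1$, then $K$ copies of $\infty$.
- $W^\Gamma$ has $R$ copies of $1$, then $K$ copies each of $\frac\Gamma N,\dots,\frac\Gamma1$.
- $U$ has $K$ copies of $1$, then $R$ copies of $\gamma$, then $K$ copies each of $\frac\Gamma{N-1},\dots,\frac\Gamma1$.

The group $\frac\Gamma{N-1},\dots,\frac\Gamma1$ is empty when $N=1$. By rearrangement,
$$\Phi_U(u_t)=\|s_t\|^2+\Phi_W(r_t).$$

The lists $U$ and $W^\Gamma$ can differ only in positions $R+1,\dots,R+K$. The mean of $U$ over these positions is
$$1+\frac R{K(\Gamma-1)}=\frac\Gamma N,$$
which is the value of $W^\Gamma$ there. The sorted squares of $u_t$ are nonincreasing, so Chebyshev's sum inequality gives $\Phi_U\le\Phi_{W^\Gamma}$. By (A1),
$$\|s_t\|^2+\Phi_W(r_t)\le\Phi_W(r_{t-1})+\Gamma\|v_t\|^2.$$
Summing, and using $\Phi_W\ge\|\cdot\|^2$, proves (6).

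**Optimality.** Give a coordinate the increment $1$ in each of the first $N$ rounds after its last transmission, or after time zero. If it has still not been sent, give it the increment $N/(\Gamma-1)$ in the next round. For $t>N$, the vector $u_t$ then has $R$ entries equal to $N\gamma$, and $K$ entries equal to each of $1,\dots,N$. Hence
$$\|s_t\|^2=(K-R)N^2+RN^2\gamma^2=\Gamma\Big(KN+\frac{RN^2}{(\Gamma-1)^2}\Big)=\Gamma\|v_t\|^2,$$
where the middle equality uses the equation for $\Gamma$. Letting $T\to\infty$ shows that $\Gamma$ cannot be reduced.

**Lag.** The supports of $s_t$ and $r_t$ are disjoint, so

$$\|s_t\|^2+\|r_t\|^2=\|r_{t-1}\|^2+2\langle r_{t-1},v_t\rangle+\|v_t\|^2.\tag{A2}$$

Summing up to $T+1$ and applying (6) gives (5) with $\tau=(\Gamma-1)/2$ and $\kappa=0$.

**Gain.** Pad with zero coordinates so that the dimension is $N'K$, where $N'=\lceil d/K\rceil$. We use the extremal sine sequence of the discrete Wirtinger inequality [18]:
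$$c_j=\sin\frac{j\pi}{2N'-1},\qquad w_j=\beta_K^2\,\frac{c_{j+1}-c_j}{c_j}\quad(0\le j<N').$$
These weights are nonnegative, with $w_0=\infty$ and $w_{N'-1}=0$. The identity $c_j=\beta_K^2(2c_j-c_{j+1}-c_{j-1})$ gives
$$\big(1/w_{j-1}+1/\beta_K^2\big)^{-1}=1+w_j\qquad(1\le j<N').$$
Let $W$ contain $K$ copies of each $w_j$. Then $W^{\beta_K^2}$ contains $K$ zeros and $K$ copies of each $1+w_j$, $j\ge1$. Rearrangement and (A1) give
$$\|r_t\|^2+\Phi_W(r_t)=\Phi_{W^{\beta_K^2}}(u_t)\le\Phi_W(r_{t-1})+\beta_K^2\|v_t\|^2.$$
Summing proves (4). □

## Appendix B. Proof of Theorem 2

Here $v_t$ and $r_t$ are stacked over the agents. All iterates are square integrable, by induction using (4). Fix an optimal pair, and let a hat denote deviation from it. Define
$$G_t=\nabla F(x_t)-\nabla F(x_\star),\qquad q_t=\mu(Cy_t-z_t),\qquad w_t=G_t+\omega C^\top q_t.$$
Iteration (3) gives

$$Hv_{t+1}=-C^\top\hat p_t-w_t\quad(t\ge0),\qquad p_t-p_{t-1}=q_t,\quad\lambda_t\in\partial g(\theta_t)\quad(t\ge1).\tag{A3}$$

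In particular, $\langle\hat p_t,\hat z_t\rangle=\langle\hat\lambda_t,\hat\theta_t\rangle\ge0$ for $t\ge1$.

Put $D_t=\langle\hat x_t,G_t\rangle+\frac\eta\mu\|q_t\|^2$. Cocoercivity gives $\|G_t\|^2\le M\langle\hat x_t,G_t\rangle$, so by Cauchy–Schwarz,

$$\|w_t\|^2\le\Xi D_t,\qquad\|C^\top q_t\|^2\le\Xi D_t.\tag{A4}$$

Let $\nu=\frac12-\eta\in[0,\frac12)$ and $k=\omega+\nu$. We adapt the usual primal–dual metric [19] by enlarging its cross term:
$$V_t=\tfrac12\|\hat x_{t+1}\|_H^2+\tfrac1{2\mu}\|\hat p_t\|^2+k\langle C\hat x_{t+1},\hat p_t\rangle+\tfrac\nu{2\mu}\|q_t\|^2.$$
Since $\Theta\ge k$, $\eta\le\frac12$ and $\rho\le\frac\omega2$, we have $\epsilon\ge4k^2\mu\|C\|^2$. Young's inequality then gives

$$V_t\ge\tfrac14\|\hat x_{t+1}\|_H^2+\tfrac1{4\mu}\|\hat p_t\|^2.\tag{A5}$$

**Lemma A1.** *For $t\ge2$,*
$$V_t-V_{t-1}\le-D_t-\tfrac12\langle\hat p_t,\hat z_t\rangle-(\tau+\rho)\|v_{t+1}\|_H^2+\langle r_t,Hv_{t+1}\rangle+\mathcal R_t,$$
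*where $\mathcal R_t=\langle r_t-kv_{t+1},w_t\rangle+\nu\langle v_t+r_{t-1},C^\top q_t\rangle$.*

**Proof.** Note that $q_t/\mu=C\hat x_t-Cr_t-\hat z_t$. By (A3), the increments of the first three terms of $V_t$ are, respectively,
$$
\begin{aligned}
&-\langle\hat x_t,G_t\rangle-\langle C\hat x_t,\hat p_t+\omega q_t\rangle+\tfrac12\|v_{t+1}\|_H^2,\\
&\langle\hat p_t,C\hat x_t-Cr_t-\hat z_t\rangle-\tfrac1{2\mu}\|q_t\|^2,\\
&k\langle Cv_{t+1},\hat p_t\rangle+k\langle C\hat x_t,q_t\rangle.
\end{aligned}
$$
Add them and substitute $C^\top\hat p_t=-Hv_{t+1}-w_t$ in the term $\langle kv_{t+1}-r_t,C^\top\hat p_t\rangle$. The sum is

$$
\begin{aligned}
&-\langle\hat x_t,G_t\rangle-\langle\hat p_t,\hat z_t\rangle-\tfrac1{2\mu}\|q_t\|^2-(k-\tfrac12)\|v_{t+1}\|_H^2\\
&\qquad+\langle r_t,Hv_{t+1}\rangle+\langle r_t-kv_{t+1},w_t\rangle+\nu\langle C\hat x_t,q_t\rangle.
\end{aligned}\tag{A6}
$$

To bound the last term, add the three subgradient inequalities
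$$
\begin{aligned}
g(\theta_{t-1})&\ge g(\theta_t)+\langle\lambda_t,\theta_{t-1}-\theta_t\rangle,\\
g(\theta_\star)&\ge g(\theta_{t-1})-\langle\lambda_{t-1},\hat\theta_{t-1}\rangle,\\
g(\theta_t)&\ge g(\theta_\star)+\langle\lambda_\star,\hat\theta_t\rangle.
\end{aligned}
$$
They give $\langle\hat z_{t-1},q_t\rangle\le\langle\hat p_t,\hat z_t\rangle$. Since $C\hat x_t=C(v_t+r_{t-1})+q_{t-1}/\mu+\hat z_{t-1}$, it follows that
$$\langle C\hat x_t,q_t\rangle\le\langle v_t+r_{t-1},C^\top q_t\rangle+\tfrac1{2\mu}\big(\|q_{t-1}\|^2+\|q_t\|^2\big)+\langle\hat p_t,\hat z_t\rangle.$$
Insert this in (A6) and add $\frac\nu{2\mu}(\|q_t\|^2-\|q_{t-1}\|^2)$. The claim follows from $\nu=\frac12-\eta$ and $k-\frac12=\omega-\eta\ge\tau+\rho$. □

**Summability.** Let $\mathsf d^2=\mathbb E\sum_{t=0}^TD_t$ and $\mathsf v^2=\mathbb E\sum_{t=1}^{T+1}\|v_t\|^2$. By (A3),
$$H(v_{t+1}-v_t)=w_{t-1}-w_t-C^\top q_t\qquad(t\ge1).$$
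Apply (5) to agent $i$, multiply by $H_i$, and sum over $i$. Using (4) and (A4), we obtain
$$\mathbb E\sum_{t=1}^T\langle r_t,Hv_{t+1}\rangle\le\tau\,\mathbb E\sum_{t=1}^{T+1}\|v_t\|_H^2+3\kappa\beta\sqrt\Xi\,\mathsf d\mathsf v.$$
Similarly, (4) and (A4) give
$$\mathbb E\sum_{t=2}^T|\mathcal R_t|\le(\omega+1+2\beta)\sqrt\Xi\,\mathsf d\mathsf v.$$
Now sum Lemma A1 over $2\le t\le T$. With a finite constant $c$ that collects the initial terms and does not depend on $T$,
$$\mathbb EV_T+\mathsf d^2+\rho\epsilon\,\mathsf v^2+\tfrac12\mathbb E\sum_{t=1}^T\langle\hat p_t,\hat z_t\rangle\le c+\Theta\sqrt\Xi\,\mathsf d\mathsf v\le c+\tfrac12\mathsf d^2+\tfrac12\rho\epsilon\,\mathsf v^2.$$
Together with (4) and (A5), this proves

$$\sup_T\mathbb EV_T<\infty,\qquad\mathbb E\sum_{t\ge1}\big(D_t+\|v_t\|^2+\|r_t\|^2+\langle\hat p_t,\hat z_t\rangle\big)<\infty.\tag{A7}$$

**Convergence of the iterates.** Work on the probability-one event on which the series in (A7) is finite. There $v_t,r_t,q_t,G_t\to0$, and $e_t=|\langle r_t,Hv_{t+1}\rangle|+|\mathcal R_t|$ is summable. Since $V_t\le V_{t-1}+e_t$, the sequence $(x_{t+1},p_t)$ is bounded by (A5).

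Let $(x',p')$ be a cluster point. Along the corresponding subsequence, $z_t\to Cx'$. By (A3) and the closedness of the graph of $\partial g$, the pair $(x',p')$ is optimal. Also $\nabla F(x')=\nabla F(x_\star)$, so Lemma A1 holds for this pair with the same $e_t$. The associated $V_t$ converges and has a subsequence tending to zero. By (A5), the whole sequence of iterates tends to $(x',p')$. The bounded second moments give uniform integrability, and hence convergence in mean.

**Objective values.** The matrix $C$ is injective and $C(x_t-\mathbf 1\otimes\theta_t)=Cr_t+q_t/\mu$. Thus the consensus term in (7) is summable.

Put $\hat F(x)=F(x)-F(x_\star)-\langle\nabla F(x_\star),x-x_\star\rangle$, so that $\hat F(x_t)\le\langle\hat x_t,G_t\rangle$. By (2), convexity and smoothness,
$$
\begin{aligned}
\Psi(\theta_t)-\min\Psi&=\hat F(\mathbf 1\otimes\theta_t)+g(\theta_t)-g(\theta_\star)-\langle\lambda_\star,\hat\theta_t\rangle\\
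&\le\tfrac32D_t+M\|x_t-\mathbf 1\otimes\theta_t\|^2+\langle\hat p_t,\hat z_t\rangle.
\end{aligned}
$$
Now (A7) gives (7), and Jensen's inequality gives the rate. □

## Appendix C. Proof of Theorem 3

**Reduction to one mode.** Take $g=0$, so that $\lambda_t=0$ and $\theta_t=y_{l,t}$. Let $h$ be the smallest positive number for which $\mu\hat L\xi=h\operatorname{diag}(H_i)\xi$ has a solution $\xi\ne0$. Then $\sum_iH_i\xi_i=0$, and the Courant–Fischer theorem gives

$$h\le\mu\,a(\mathcal G)/\min_iH_i.\tag{A8}$$

For a matrix $J\succeq0$, set
$$f_i(x)=H_i\big(\tfrac12x^\top Jx-\xi_i\mathbf 1^\top x\big).$$
Their sum is minimized at zero.

The deterministic schemes in the theorem commute with multiplication by real scalars. By induction, $x_{i,t}=\xi_ix_t$ and $y_{i,t}=\xi_iy_t$, where from now on $x_t,y_t\in\mathbb R^d$ are the input and output of one copy of the scheme. Extend these sequences by zero to negative times. Differencing (3) gives

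$$v_{t+1}-v_t=\iota_t-Jv_t-h(y_t+\omega s_t),\qquad\iota_0=\mathbf 1,\quad\iota_t=0\ \ (t\ne0).\tag{A9}$$

For Rand-$K$, the means of the iterates follow the recursion with the linear compressor $u\mapsto(K/d)u$. It therefore suffices to treat linear compressors in (a).

**Proof of (a).** Take $J=mI$ and $y_t=\sigma y_{t-1}+(1-\sigma)x_t$. Equation (A9) gives
$$\sum_tx_tz^{-t}=\frac{z(z-\sigma)}{\chi_m(z)}\,\mathbf 1,$$
where
$$\chi_m(z)=(z-1)(z-1+m)(z-\sigma)+h(1-\sigma)z\big((1+\omega)z-\omega\big).$$

If $\sigma/(1-\sigma)>\omega$, then $\chi_0(0)=-\sigma<0<\chi_0(\sigma)$, so $\chi_0$ has a root in $(0,\sigma)$. The product of its three roots is $\sigma$. Hence another root has modulus greater than one. Such a root persists for small $m>0$, and the numerator does not cancel it. Choosing also $m\le M/\max_iH_i$ gives the divergent instance.

In the case of equality, take $m=0$. Now $\sigma$ is a root, so another root has modulus at least one. That root is not $1$, since $\chi_0(1)=h(1-\sigma)>0$. The resulting pole prevents $x_t$ from converging.

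**Proof of (b).** The stated linear scheme is an $(A,B)$-3PC, by convexity of the squared norm. Thus both schemes have a finite gain $\beta$.

Let $P=\mathbf 1\mathbf 1^\top/d$ and $Q=I-P$. For a constant $\Lambda\ge1$ to be chosen, take
$$J=h(\Lambda Q+\Lambda^{-1}I).$$
Assume that $h\le1$ and, for a contradiction, that $\limsup_t\|x_t\|^{1/t}\le1$. Superscripts $\pm$ denote time shifts, so $v^+_t=v_{t+1}$. Equation (A9) becomes

$$v^+-v=\iota-hx+he,\qquad e=r+\omega(r-r^-)-\big(\Lambda Q+(\Lambda^{-1}+\omega)I\big)v.\tag{A10}$$

*Step 1: A shift-invariant inner product.* For $\frac12\le\zeta<1$, set
$$[a,b]_\zeta=\frac{\sum_t\zeta^t\langle a_t,b_t\rangle}{\sum_t\zeta^t\|v_t\|^2}.$$
The denominator is finite by the growth assumption, and it is at least $\zeta d$ because $v_1=\mathbf 1$. Hence $\iota$ has bounded norm. Abel summation of (4) gives $[r,r]_\zeta\le\beta^2$. For fixed $h$, (A10) then bounds the norm of $x$ uniformly in $\zeta$.

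By a diagonal argument, there is a sequence $\zeta\uparrow1$ along which these forms converge on the span of $x,r,\iota$, their shifts, and their images under $P$. Denote the limit by $[\cdot,\cdot]$ and its seminorm by $|\cdot|$. A simultaneous shift multiplies $[a,b]_\zeta$ by $\zeta^{\pm1}$, so the limit is shift invariant. We have $|v|=1$, $|r|\le\beta$ and $|e|=O(1)$. Here and below, implied constants depend only on $\Lambda$, $\omega$ and the scheme.

*Step 2: An upper bound on $[r,v]$.* Pair (A10) with $x$. Since $[v^+-v,x]=-1$ and $[\iota,x]=0$, we get $h|x|^2=1+h[e,x]$. Thus $|x|=O(h^{-1/2})$.

Next pair (A10) with $\Pi(v^++v)=\Pi(x^+-x^-)$, for $\Pi\in\{I,Q\}$. By shift invariance, the terms from $v^+-v$ and from $hx$ vanish. Since $v_1+v_0=\iota_0$, what remains is

$$|\Pi\iota|^2+h\,[e,\Pi(v^++v)]=0.\tag{A11}$$

For $\Pi=I$, this gives $|\iota|^2=O(h)$. Returning to (A10), we obtain $|v^+-v|=O(\sqrt h)$. Consequently,

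$$[r-r^-,\Pi v]=[r,\Pi(v-v^+)]=O(\sqrt h)\qquad\text{for }\Pi\in\{I,P,Q\}.\tag{A12}$$

For $\Pi=Q$, we have $Q\iota=0$, so (A11) and (A12) give
$$\Lambda|Qv|^2\le[r,Qv]+O(\sqrt h)\le\frac{\beta^2}{2\Lambda}+\frac\Lambda2|Qv|^2+O(\sqrt h).$$
For $\Pi=I$, they give $[r,v]\le\omega+\Lambda^{-1}+\Lambda|Qv|^2+O(\sqrt h)$. Combining the two bounds,

$$|Qv|^2\le\frac{\beta^2}{\Lambda^2}+O(\sqrt h),\qquad[r,v]\le\omega+\frac{1+\beta^2}\Lambda+O(\sqrt h).\tag{A13}$$

*Step 3: A lower bound on $[r,v]$.* For the linear 3PC, pair its defining equation with $v$ and use (A12). This gives
$$[r,v]=\sqrt{B/A}+O(\sqrt h).$$

For Top-$K$, equations (A2) and (A12) give $|s|^2=1+2[r,v]+O(\sqrt h)$. Each $s_t$ has at most $K$ nonzero entries, so $|Ps|^2\le\frac Kd|s|^2$. Since $s=v-(r-r^-)$, equation (A12) also gives
$$|Ps|^2\ge2[s,Pv]-|Pv|^2=1-|Qv|^2+O(\sqrt h).$$
Therefore
$$[r,v]\ge\frac{d-K}{2K}-\frac{d\beta^2}{2K\Lambda^2}-O(\sqrt h).$$

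*Step 4: Choice of constants.* For either scheme, the leading term in Step 3 exceeds $\omega$. Choose $\Lambda$ large, and then $h_0\in(0,1]$ small, so that Step 3 contradicts (A13) for all $h\le h_0$. For such $h$, the iterates diverge.

Finally, put $c_0=\min\{h_0,1/(4\Lambda)\}$. By (A8) and the hypothesis, $h\le\mu\,a(\mathcal G)/\epsilon\le h_0$. Since $H_i/\min_jH_j\le2\Delta$, we also have
$$0\prec\nabla^2f_i=H_iJ\preceq4\Lambda\Delta\mu\,a(\mathcal G)\,I\preceq MI.$$
The instance therefore has the required properties. □
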